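# Zero-Free Interpretation of Composition in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rényi divergence extends to complex orders $q$ only as far as the zeros of the Laplace transform of the privacy loss allow. We ask what these zeros say about privacy, and show that their distance from the real axis plays the role of the inverse step size of a composition. A pair of distributions with concentrated privacy loss has no zeros in the strip $|\mathrm{Im}\,q|<\pi/h$ if and only if its Rényi curve is a positive combination of the curves of randomized responses of range $h$. Between two such pairs, two-sided Rényi dominance implies dominance of the entire privacy profile, at the cost of a constant number of extra steps. This yields a converse to composition: up to a constant number of steps, every pure DP pair with this zero-free strip is equivalent to a composition of $h$-bounded-range mechanisms. In particular, for $\varepsilon\le1$, a $k\varepsilon$-DP mechanism with no zeros in $|\mathrm{Im}\,q|<\pi/(2\varepsilon)$ obeys the optimal composition bound for $k+O(1)$ steps of $\varepsilon$-DP, and the additive constant cannot be removed. No independence is assumed, so the results apply to a single run of the exponential mechanism over spanning trees or determinantal processes.

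## 1 Introduction

Differential privacy (DP) limits how much one record can change the output distribution of an algorithm. Much of its usefulness comes from composition. A sequence of $k$ mechanisms, each $\varepsilon$-DP, is $k\varepsilon$-DP, but it is far more private than the worst $k\varepsilon$-DP mechanism, because its privacy loss fluctuates only on the scale $\varepsilon\sqrt{k}$ [9, 11]. To use this gain, an analyst has to exhibit the $k$ steps.

Chourasia, Javaid and Sikdar [6] study two output distributions $P,Q$ through the Laplace transform of their privacy loss,

$$E_q=\int P^qQ^{1-q}=e^{(q-1)R_q(P\Vert Q)},\qquad q\in\mathbb C .$$

They point out that this gives the Rényi divergence $R_q$ a meaning at complex orders. They also observe that dominance of Rényi curves does not imply dominance of privacy profiles, and they suggest that the missing information lies off the real axis.

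There is an obstacle to complex orders that is not discussed in [6]. Although $E_q$ is entire for every pure DP mechanism, it can vanish, and $R_q$ is singular wherever it does. For $\varepsilon$-randomized response,

$$E_q=\frac{\cosh((q-\frac12)\varepsilon)}{\cosh(\varepsilon/2)}\qquad\text{vanishes at}\qquad q=\frac12\pm\frac{i\pi}{2\varepsilon}.\tag{1}$$

Composing $k$ copies raises $E_q$ to the power $k$. The privacy loss grows, but the zeros stay where they are, so they still record the size of one step. This suggests the question of this paper. *If the Rényi divergence of a mechanism is defined on a wide strip of complex orders, must the mechanism behave like a composition of small steps?*

We show that it must. Call a pair $A=(P,Q)$ *$h$-zero-free* if $E_q\ne0$ for $|\mathrm{Im}\,q|<\pi/h$ and $\log E_q$ grows at most quadratically on the real line. Write $\mathrm{RR}_\varepsilon$ for randomized response. Our findings are as follows.

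1. **Rényi curves.** Under the growth condition, $A$ is $h$-zero-free if and only if
$$R_q(A)=\int_{(0,h)}R_q(B_\tau)\,d\nu(\tau)$$
for a positive measure $\nu$, where $B_\tau$ is the two-point pair with privacy losses $\tau$ and $\tau-h$. The total mass of $\nu$, which acts as the number of steps, is the range of the privacy loss divided by $h$ (Theorem 3.1).

2. **Dominance.** Let $A$ and $B$ be $h$-zero-free, and let $B$ dominate $A$ at all positive Rényi orders in both directions. Then $B\otimes\mathrm{RR}_{h/2}^{\otimes N}$ dominates $A$ in privacy profile (Theorem 3.3). For $h\le2$, the number $N$ is an absolute constant, however large the privacy losses are. There is no additive error in $\delta$, so the comparison holds arbitrarily far into the tails.

3. **A converse to composition.** For every $h$-zero-free pair of range $kh$, there is a composition of at most $\lceil k\rceil$ two-point pairs such that each of the two can simulate the other with $N+2$ extra steps (Theorem 4.1). The optimal composition bounds of Kairouz, Oh and Viswanath [11] and of Dong, Durfee and Rogers [7] hold for zero-free mechanisms with $N$ extra steps (Corollary 4.3). For the former, at least one extra step is necessary (Theorem 4.4).

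4. **Mechanisms that are not given as compositions.** One run of the exponential mechanism over the spanning trees of a graph with $k+1$ vertices obeys the optimal bound for $k+N$ non-adaptive runs of the exponential mechanism over single edges. Similar statements hold for determinantal processes and monomer sets of matchings (Theorem 5.1).

We prove that $N$ exists, but we do not compute it.

**Related work:** The gap between Rényi dominance and profile dominance was pointed out by Zhu, Dong and Wang [16]. Riess et al. [14] proved that, given only upper bounds at real orders, intersecting the single-order conversions is optimal. Chen, Pandey and Awan [5] give the optimal conversion from zero-concentrated DP (zCDP) to Gaussian DP. Doing better requires more information about the mechanism. We show that the width of a zero-free strip is enough.

Mu, Pomatto, Strack and Tamuz [13] proved that strict Rényi dominance between generic bounded pairs implies profile dominance between their large tensor powers. For non-strict dominance, their Proposition 3 compares $j$ copies with $j+o(j)$ copies. Theorem 3.3 reduces the overhead to $O(1)$, and it does not require product structure or boundedness.

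Michelen and Sahasrabudhe [12] and Eremenko and Fryntov [10] derive central limit theorems from zero-free regions. Their bounds on distribution functions have additive errors, so they do not control small $\delta$. The reflection argument in Theorem 3.1 is taken from [10, Lemma 1], where it is stated for half of the strip. We apply it to the whole strip. Alimohammadi et al. [2] showed that polynomials with no zeros in a sector are fractionally log-concave, and Anari [3] recently obtained the sharp exponent. For polynomial generating functions, that concavity already gives sharp moment bounds of the kind in Theorem 4.2. Our main claims are the statements about privacy profiles, which do not follow from moment bounds alone. Finally, evaluating the inverse Laplace transform at a saddle point is the idea behind the accountant of Alghamdi et al. [1]. We use it to compare two profiles.

**Paper structure:** Section 2 collects background. Section 3 describes the Rényi curves of zero-free pairs and states the dominance theorem. Section 4 derives the composition results, and Section 5 applies them to exponential mechanisms. The dominance theorem is proved in Appendix A.

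## 2 Preliminaries

### 2.1 Background on Differential Privacy

A *pair* $A=(P,Q)$ consists of two mutually absolutely continuous distributions on a standard Borel space. We think of them as the outputs of a mechanism on neighboring datasets. A mechanism has a property if all of its pairs do. With the privacy loss $L=\log(dP/dQ)$, define

$$\delta_A(\varepsilon)=\mathbb E_Q[e^L-e^\varepsilon]_+,\qquad E_q(A)=\mathbb E_Q\,e^{qL},\qquad R_q(A)=\frac{\log E_q(A)}{q-1},$$

where $R_1$ is defined by continuity. For $q>0$, the divergence $R_q(A)$ is nonnegative and increases to $R_\infty(A)=\operatorname{ess\,sup}L$. The reversed pair $\bar A=(Q,P)$ satisfies

$$E_q(\bar A)=E_{1-q}(A),\qquad \delta_{\bar A}(-\varepsilon)=1-e^{-\varepsilon}+e^{-\varepsilon}\delta_A(\varepsilon).\tag{2}$$

The pair is *$\varepsilon$-DP* if $|L|\le\varepsilon$. Its *range* is $R_\infty(A)+R_\infty(\bar A)$, and it is *$h$-bounded-range* if the range is at most $h$. It is *$\rho$-zCDP* if $R_q(A),R_q(\bar A)\le\rho q$ for all $q>1$.

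We call $A$ *concentrated* if $\log E_q(A)\le C(1+q^2)$ for some $C$ and all real $q$. In that case $E_q$ is entire. Every pure DP or zCDP pair is concentrated. Non-adaptive composition is the product $A\otimes B$, under which the transforms $E_q$ multiply.

**Definition 2.1 (Dominance).** We write $A\preceq_\delta B$ if $\delta_A(\varepsilon)\le\delta_B(\varepsilon)$ for all $\varepsilon\in\mathbb R$. We write $A\preceq_R B$ if $R_q(A)\le R_q(B)$ and $R_q(\bar A)\le R_q(\bar B)$ for all $q>0$.

By Blackwell's theorem [4], $A\preceq_\delta B$ holds exactly when $A$ is a post-processing of $B$. Hence $\preceq_\delta$ is preserved by products and implies $\preceq_R$. Our relation $\preceq_R$ uses both directions and all positive orders, as in [13], whereas [6] uses only $q>1$.

**Definition 2.2 (Generalized randomized response [7]).** Fix $h>0$. For $\tau\in[0,h]$, let $B_\tau$ be the pair whose privacy loss under $Q$ equals $\tau$ with probability

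$$p=\frac{e^{h-\tau}-1}{e^h-1}$$

and equals $\tau-h$ otherwise.

Then $\bar B_\tau=B_{h-\tau}$ and $B_{h/2}=\mathrm{RR}_{h/2}$, while $B_0$ and $B_h$ are trivial. Every $\varepsilon$-DP pair satisfies $A\preceq_\delta\mathrm{RR}_\varepsilon$ [11].

**Lemma 2.1.** *For $q>0$, the function $r_q(\tau)=R_q(B_\tau)$ is continuous and concave on $[0,h]$, and vanishes at both endpoints.*

*Proof.* Put $u=h-\tau$ and $c=(e^{hq}-1)/(e^h-1)$. Then

$$\log E_q(B_\tau)=-qu+\log(1-c+ce^u).$$

This vanishes at $u=0$ and $u=h$. Its second derivative is $c(1-c)e^u/(1-c+ce^u)^2$, which has the sign of $1-q$. The case $q=1$ follows by taking limits. ∎

### 2.2 Background on Complex Analysis

We use four classical facts.

**Borel–Carathéodory.** If $f$ is holomorphic near the disc $|z|\le b'$ and $b<b'$, then

$$\max_{|z|\le b}|f(z)-f(0)|\le\frac{2b}{b'-b}\max_{|z|\le b'}\mathrm{Re}\,(f(z)-f(0)).$$

**Phragmén–Lindelöf.** Let $v$ be subharmonic near a closed strip and bounded above there by a polynomial in $|z|$. If $v\le0$ on the two boundary lines, then $v\le0$ in the strip.

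**Pick functions** [8]. Let $\Phi$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$, with $\mathrm{Im}\,\Phi\ge0$ in the upper half-plane. Then

$$\Phi'(w)=\beta+\int_{[0,\infty)}\frac{d\lambda(y)}{(y+w)^2}\tag{3}$$

for a unique $\beta\ge0$ and a unique positive measure $\lambda$ with $\int(1+y^2)^{-1}d\lambda<\infty$.

**Divided differences.** Let $K$ be holomorphic on $S=\{|\mathrm{Im}\,z|<\pi\}$, with $K(0)=K(h)=0$. Then

$$\widehat K(z):=\frac{K(z)}{z(z-h)}=\iint_{a,b\ge0,\ a+b\le1}K''(ah+bz)\,da\,db.\tag{4}$$

## 3 Zero-Free Expressions of Rényi Divergence

**Definition 3.1.** A pair is *$h$-zero-free* if it is concentrated and $E_q\neq0$ whenever $|\mathrm{Im}\,q|<\pi/h$.

For a concentrated pair, this says exactly that $R_q$ extends holomorphically to the strip. The property is preserved by reversal and by products.

Every $h$-bounded-range pair is $h$-zero-free. Indeed, for $|\mathrm{Im}\,q|<\pi/h$ the values of $e^{qL}$ lie in a sector of angle less than $\pi$, so their mean is nonzero. The same is therefore true of a non-adaptive composition of any number of such pairs. At the level of Rényi curves there are no other examples, provided that steps may be used a fractional number of times.

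**Theorem 3.1 (Rényi curves of zero-free pairs).** *A concentrated pair $A$ is $h$-zero-free if and only if there is a positive measure $\nu$ on $(0,h)$ with $\int\tau(h-\tau)\,d\nu<\infty$ such that*

$$\forall q\in\mathbb R:\qquad\log E_q(A)=\int\log E_q(B_\tau)\,d\nu(\tau).\tag{5}$$

*The measure is unique, and*

$$R_\infty(A)=\int\tau\,d\nu,\qquad R_\infty(\bar A)=\int(h-\tau)\,d\nu.\tag{6}$$

*In particular, the total mass of $\nu$ is the range of $A$ divided by $h$.*

*Proof.* We rescale the order by $z=hq$, and write $M(z)=E_{z/h}(A)$ and $K_\tau(z)=\log E_{z/h}(B_\tau)$. With $p$ as in Definition 2.2, the substitution $x=\log\frac{1-p}{p}$ maps $\tau\in(0,h)$ bijectively onto $\mathbb R$. Under it, $e^{-|x|}$ and $\tau(h-\tau)$ agree up to factors that depend only on $h$. We regard $\nu$ as a measure in either variable.

Let $\ell(z)=\log(1+e^z)$ on $S$. Then $K_\tau(z)$ equals $\ell(z-x)$ plus a real affine function of $z$, and $K_\tau(0)=K_\tau(h)=0$.

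Suppose that (5) holds. By (4), $K_\tau(z)=O(e^{-|x|})$ uniformly on compact subsets of $S$. Hence $\int K_\tau\,d\nu$ is holomorphic on $S$. Its exponential agrees with $M$ on $\mathbb R$, and therefore on $S$. So $M$ has no zeros in $S$.

Conversely, suppose that $M$ has no zeros in $S$. Let $K=\log M$ be the branch on $S$ that is real on $\mathbb R$. The function $u=\log|M|$ is subharmonic on $\mathbb C$ and harmonic on $S$. For real $s$ and $\omega$,

$$u(s+i\omega)\le K(s)\le C(1+s^2).\tag{7}$$

Convexity gives $K(s)\ge-C(1+|s|)$. Fix $b\in(0,\pi)$. Applying Borel–Carathéodory to discs centered at $s$ shows that $|u(s+i\omega)|\le C_b(1+s^2)$ for $|\omega|\le b$.

Now reflect in the line $\mathrm{Im}\,z=b$, and set

$$v(s+i\omega)=u(s+i(2b-\omega))-u(s+i\omega),\qquad 0\le\omega\le b.$$

The first term is subharmonic, even if it meets zeros of $M$, and the second is harmonic. So $v$ is subharmonic, and it is bounded above by a polynomial. It vanishes for $\omega=b$, and it is nonpositive for $\omega=0$ by (7). By Phragmén–Lindelöf, $v\le0$. Dividing by $b-\omega$ and letting $\omega\uparrow b$ gives $\partial_\omega u(s+ib)\le0$. Since $\partial_\omega u=-\mathrm{Im}\,K'$ and $b$ was arbitrary,

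$$\mathrm{Im}\,K'(z)\ge0\qquad\text{for }0<\mathrm{Im}\,z<\pi.$$

Thus (3) applies to $\Phi(w)=K'(\log w)$. Substituting $y=e^x$ and $d\nu=d\lambda(y)/y$ for $y>0$, we obtain

$$K''(z)=e^z\Phi'(e^z)=\beta e^z+\lambda(\{0\})e^{-z}+\int\ell''(z-x)\,d\nu(x),$$

with $\int e^{-|x|}d\nu<\infty$. All three terms are nonnegative on $\mathbb R$, so (7) forces $\beta=\lambda(\{0\})=0$. Since $K(0)=K(h)=0$, formula (4) now gives (5).

Uniqueness follows from uniqueness in (3). Finally, (5) and (2) give

$$R_q(A)=\int r_q(\tau)\,d\nu,\qquad R_q(\bar A)=\int r_q(h-\tau)\,d\nu\qquad(q>0),\tag{8}$$

and (6) follows by monotone convergence as $q\to\infty$. ∎

**Remark 3.2.** In [6, Section 3.1] it is suggested that one should look at how the divergence turns at complex orders. The measure $\nu$ makes this precise. The rate at which the phase of $M$ winds along the line $\mathrm{Im}\,z=b$ is

$$\mathrm{Im}\,K'(s+ib)=\int\frac{\sin b}{2(\cosh(s-x)+\cos b)}\,d\nu(x).$$

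The kernel has mass $b$ and concentrates at $s=x$ as $b\uparrow\pi$. So each half-turn of $E_q$ along the edge of the strip counts one step.

**Case study.** For $\mathrm{RR}_\varepsilon^{\otimes k}$, the smallest admissible $h$ is $2\varepsilon$ by (1), and $\nu$ is an atom of mass $k$ at $\tau=\varepsilon$. The Gaussian pair $(\mathcal N(\mu,1),\mathcal N(0,1))$ has $E_q=e^{\mu^2q(q-1)/2}$, so it is $h$-zero-free for every $h$. Its measure is $(\mu/h)^2dx$, which has infinite mass and is spread evenly over all log-odds $x$.

### 3.1 Dominance: From Rényi Divergence to Privacy Profile

By [6, Theorem 3.6], ordering two Rényi curves does not order the privacy profiles. Our main technical result bounds the failure in terms of the zeros.

**Theorem 3.3 (Dominance for zero-free pairs).** *For every $H>0$ there is an integer $N=N(H)$ such that, for all $0<h\le H$ and all $h$-zero-free pairs $A$ and $B$,*

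$$A\preceq_R B\quad\Longrightarrow\quad A\preceq_\delta B\otimes\mathrm{RR}_{h/2}^{\otimes N}.$$

The proof is in Appendix A, and its idea is as follows. A privacy profile is the inverse Laplace transform of $E_q/(q(q-1))$ [6, Theorem 3.3]. We interpolate linearly between $\log E_q(A)$ and $\log E_q(B)$, which is possible on the zero-free strip. Differentiating along this path cancels the two poles and leaves the factor $(R_q(B)-R_q(A))/q$. This factor is nonnegative at the real saddle point. Theorem 3.1 shows that the contributions from elsewhere on the contour are worth only a constant number of steps.

The hypothesis on the zeros of $A$ cannot be dropped. Take the example of [6, 16], in which $A=\mathrm{RR}_\varepsilon$ and $B$ is the Gaussian pair with $\mu=\varepsilon$. Then $A\preceq_R B$, and $B$ is $h$-zero-free for every $h$. Letting $h\to0$ in the conclusion would give $A\preceq_\delta B$, which is false.

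**Corollary 3.4.** *For $h$-zero-free pairs with $h\le H$, we have $A\preceq_R B$ if and only if $A^{\otimes j}\preceq_\delta B^{\otimes j}\otimes\mathrm{RR}_{h/2}^{\otimes N}$ for every $j\ge1$.*

*Proof.* Tensor powers are $h$-zero-free, so Theorem 3.3 gives one direction. For the other, take Rényi divergences, divide by $j$, and let $j\to\infty$. ∎

If $B$ is nontrivial, the profile of $B^{\otimes j}$ tends to $1$ uniformly on compact sets. So some fixed power of $B$ dominates $\mathrm{RR}_{h/2}^{\otimes N}$, and $A\preceq_R B$ implies $A^{\otimes j}\preceq_\delta B^{\otimes(j+O(1))}$. Every bounded pair is $h$-zero-free for some $h$, so this covers the setting of [13].

## 4 Composition Theorems without Composition

From now on, $h\le H$ and $N=N(H)$. We first round the fractional composition of Theorem 3.1 to an actual one.

**Theorem 4.1 (Converse to composition).** *Let $A$ be $h$-zero-free with finite range $kh$, where $k\ge 0$ is real. There is a product $G=B_{\tau_1}\otimes\cdots\otimes B_{\tau_m}$ with $m\le\lceil k\rceil$ such that*

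$$A\preceq_\delta G\otimes\mathrm{RR}_{h/2}^{\otimes(N+2)}\qquad\text{and}\qquad G\preceq_\delta A\otimes\mathrm{RR}_{h/2}^{\otimes(N+2)}.$$

*Proof.* The measure $\nu$ of $A$ has mass $k$. Let $F(\tau)=\nu((0,\tau])$. For each integer $i\ge1$ with $i-\frac12<k$, put

$$\tau_i=\inf\{\tau:F(\tau)\ge i-\tfrac12\}\in(0,h).$$

There are at most $\lceil k\rceil$ such points. Their counting function $F_G(\tau)=\#\{i:\tau_i\le\tau\}$ satisfies $|F-F_G|\le\frac12$.

By Lemma 2.1, $r_q$ has total variation $2\max r_q\le4r_q(h/2)$. Integrating by parts in (8) gives

$$|R_q(A)-R_q(G)|=\Big|\int(F-F_G)\,dr_q\Big|\le2R_q(\mathrm{RR}_{h/2}).$$

The same bound holds for the reversed pairs. Therefore $A\preceq_R G\otimes\mathrm{RR}_{h/2}^{\otimes2}$ and $G\preceq_R A\otimes\mathrm{RR}_{h/2}^{\otimes2}$. All these pairs are $h$-zero-free, so Theorem 3.3 applies. ∎

Thus compositions of $h$-bounded-range pairs are $h$-zero-free, and up to a constant number of steps they are the only $h$-zero-free pairs of finite range. As in [11], the simulation may depend on the two neighboring datasets.

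### 4.1 Tight Bounds for Pure DP and Bounded Range

**Theorem 4.2 (Rényi DP from zero-freeness).** *Let $A$ be $h$-zero-free and let $k>0$ be real. The following hold for all $q>0$.*

*(a) If $A$ has range at most $kh$ and $\tau_0=R_\infty(A)/k$, then $R_q(A)\le kR_q(B_{\tau_0})$ and $R_q(\bar A)\le kR_q(\bar B_{\tau_0})$.*

*(b) If $h=2\varepsilon$ and $A$ is $k\varepsilon$-DP, then $R_q(A)$ and $R_q(\bar A)$ are at most $kR_q(\mathrm{RR}_\varepsilon)$.*

*Proof.* For (a), add an atom at $0$ to bring the mass of $\nu$ up to $k$. This changes neither integral in (8). By (6), the probability measure $\nu/k$ has mean $\tau_0$. Now apply Lemma 2.1 and Jensen's inequality.

For (b), write the tangent to $r_q$ at $\tau=\varepsilon$ as $a\tau+b(h-\tau)$. It lies above $r_q$, so $a,b\ge0$. By (6) and (8),

$$R_q(A)\le aR_\infty(A)+bR_\infty(\bar A)\le(a+b)k\varepsilon=k\,r_q(\varepsilon).$$

The same argument applies to $\bar A$. ∎

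This proof does not use $h\le H$. Since $\mathrm{RR}_\varepsilon$ is $\varepsilon\tanh(\varepsilon/2)$-zCDP [15], an $\varepsilon_0$-DP mechanism with no zeros in $|\mathrm{Im}\,q|<T$ is $\rho$-zCDP with

$$\rho=\varepsilon_0\tanh\frac{\pi}{4T}.$$

A black-box conversion of these bounds to $(\varepsilon,\delta)$-DP would incur the gap described in [6, 14]. Theorem 3.3 reduces that gap to $N$ steps.

**Corollary 4.3 (Optimal composition bounds from zero-freeness).** *Let $A$ be $h$-zero-free and let $k$ be a positive integer.*

*(a) If $A$ has range at most $kh$, then $A\preceq_\delta B_{\tau_0}^{\otimes k}\otimes\mathrm{RR}_{h/2}^{\otimes N}$ with $\tau_0=R_\infty(A)/k$. In particular, $A$ obeys the optimal bound of [7, Theorem 3] for $k+N$ non-adaptive $h$-bounded-range mechanisms.*

*(b) If $h=2\varepsilon$ and $A$ is $k\varepsilon$-DP, then $A\preceq_\delta\mathrm{RR}_\varepsilon^{\otimes(k+N)}$. That is,*

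$$\forall t\in\mathbb R:\quad\delta_A(t)\le\mathbb E\big[1-e^{t-\varepsilon(2Y-k-N)}\big]_+,\qquad Y\sim\mathrm{Binomial}\Big(k+N,\frac{e^\varepsilon}{1+e^\varepsilon}\Big).$$

*Proof.* Combine Theorems 4.2 and 3.3. ∎

The pair $\mathrm{RR}_\varepsilon^{\otimes k}$ satisfies the hypotheses of (b), so the bound is tight up to the $N$ extra steps. The Rényi bound needs no extra steps, but the profile bound does.

**Theorem 4.4 (An extra step is necessary).** *For every $\varepsilon>0$, there is a $2\varepsilon$-zero-free, $2\varepsilon$-DP pair $A$ with $A\not\preceq_\delta\mathrm{RR}_\varepsilon^{\otimes2}$.*

*Proof.* Give the points $y=-2,-\frac23,\frac23,2$ the weights $c_y=1,2,2,1$. Let $P(y)\propto c_ye^{\varepsilon y/2}$ and $Q(y)\propto c_ye^{-\varepsilon y/2}$. The two normalizers agree, so $L=\varepsilon y$ and the pair is $2\varepsilon$-DP.

Put $\zeta=e^{4\varepsilon(q-1/2)/3}$. Up to a factor that never vanishes, $E_q$ equals

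$$1+2\zeta+2\zeta^2+\zeta^3=(1+\zeta)(1+\zeta+\zeta^2).$$

Every root has $|\arg\zeta|\ge2\pi/3$, so every zero of $E_q$ has $|\mathrm{Im}\,q|\ge\pi/(2\varepsilon)$. On the other hand,

$$\delta_A(0)=\frac{\sinh\varepsilon+2\sinh(\varepsilon/3)}{\cosh\varepsilon+2\cosh(\varepsilon/3)}>\tanh\frac\varepsilon2=\delta_{\mathrm{RR}_\varepsilon^{\otimes2}}(0).$$

After clearing denominators, this inequality reads $\sinh(\varepsilon/2)>2\sinh(\varepsilon/6)$. It holds because $\sinh3a\ge3\sinh a$ for $a\ge0$. ∎

## 5 Exponential Mechanisms and Stable Polynomials

For an exponential mechanism, $E_q$ is a normalized partition function, and zero-free regions of partition functions are well studied. Let $\mu$ be a nonnegative weight on the $k$-element subsets of $[n]$, with generating polynomial

$$g(z)=\sum_T\mu(T)\prod_{i\in T}z_i.$$

For $0<\alpha\le1$, the polynomial $g$ is *$\alpha$-sector-stable* [2] if $g(z)\ne0$ whenever every $z_i$ is nonzero and $|\arg z_i|<\alpha\pi/2$.

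The spanning trees of a connected graph have $\alpha=1$, and so do symmetric determinantal processes of fixed size. The value $\alpha=1/2$ holds for the sets of unmatched vertices of matchings of a fixed size. It also holds for fixed-size determinantal processes whose kernel has a positive semidefinite symmetric part [2, Lemmas 9 and 12].

**Theorem 5.1 (Privacy of one structured sample).** *Let $g$ be $\alpha$-sector-stable. Let $w(D)\in\mathbb R^n$ be scores such that, for all neighbors $D,D'$, the entries of $w(D)-w(D')$ lie in an interval of length $r\le\alpha H$. Consider the mechanism that outputs $T$ with probability proportional to*

$$\mu(T)\exp\Big(\sum_{i\in T}w_i(D)\Big).$$

*Each of its pairs is a post-processing of a non-adaptive composition of $\lceil\alpha k\rceil+N$ pairs that are $(r/\alpha)$-bounded-range.*

*Proof.* Write $w=w(D)$, $w'=w(D')$ and $v=w-w'$. With exponentials taken entrywise,

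$$E_q=\frac{g(e^{w'+qv})}{g(e^{w})^q\,g(e^{w'})^{1-q}}.$$

If $|\mathrm{Im}\,q|<\alpha\pi/r$, the arguments of the entries of $e^{w'+qv}$ lie in an interval shorter than $\alpha\pi$. A common rotation moves them all into the sector. Since $g$ is homogeneous, $E_q\ne0$.

So the pair is $h$-zero-free with $h=r/\alpha$. Its privacy loss is $\sum_{i\in T}v_i$ plus a constant, so its range is at most $kr=\alpha k\cdot h$. Corollary 4.3(a) completes the proof. ∎

The standard analysis treats this mechanism as a single step of range $kr$. For spanning trees, Theorem 5.1 treats it as $k+N$ steps of range $r$. Moreover, it gives the non-adaptive bound, although the edges of the tree are dependent. This matters because adaptive composition of bounded-range mechanisms can be strictly worse [7].

The theorem is tight up to the $N$ extra steps when $\alpha=1/j$ and $j$ divides $k$. Take

$$g=\prod_{b=1}^{k/j}\big(z_{b,1}\cdots z_{b,j}+z'_{b,1}\cdots z'_{b,j}\big).$$

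In the sector, both monomials in each factor have positive real part, so $g$ is $\alpha$-sector-stable. Let $v$ equal $r$ on the unprimed variables and $0$ on the others. Suitable scores $w'$ then realize any product of $\alpha k$ nontrivial pairs $B_\tau$ with $h=r/\alpha$.

## 6 Conclusion

The singularities of the Rényi divergence at complex orders have an operational meaning. Their distance from the real axis gives a step size, and the winding of $E_q$ along the edge of the strip counts the steps. Up to a constant number of these steps, a zero-free pure DP pair is a composition, and Rényi dominance between zero-free pairs is profile dominance.

Two questions remain open. The first is the best value of $N$, for which our only lower bound is $1$. The second is whether a zero-free rectangle gives similar guarantees over a limited range of $\delta$. That would be the natural route to subsampled Gaussian mechanisms, which we have not treated.

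## A Appendix

### A.1 Properties of Zero-Free Transforms

We keep the notation from the proof of Theorem 3.1. Call $K$ *admissible* if $K=\int K_\tau\,d\nu$ on $S$ for a measure $\nu$ as in that theorem. Admissible functions are closed under nonnegative linear combinations, and they need not come from a pair.

For an $h$-zero-free pair $A$, let $X=L/h$. Then $K_A(z)=\log\mathbb E_Q\,e^{zX}$ is admissible. For real $s$, we write $\mathbb P_s$ and $\mathbb E_s$ for the tilted law $e^{sX-K_A(s)}\,dQ$. Under it, $X$ has mean $K_A'(s)$ and variance $K_A''(s)$.

The constants in this subsection are absolute.

**Lemma A.1.** *Let $K$ be admissible and $s\in\mathbb R$. Put $\sigma^2=K''(s)$ and*

$$g(\omega)=\exp\big(K(s+i\omega)-K(s)-i\omega K'(s)\big).$$

*(a) We have $|K'''(s)|\le\sigma^2$. For real $a$ and $|\omega|<\pi$,*

$$|K''(s+a+i\omega)|\le\frac{e^{|a|}\sigma^2}{\cos^2(\omega/2)}.$$

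*(b) For $|\omega|<\pi$, we have $|g(\omega)|\le e^{-\sigma^2\omega^2/5}$. For $|\omega|\le1$,*

$$|g(\omega)-e^{-\sigma^2\omega^2/2}|\le C\sigma^2|\omega|^3e^{-\sigma^2\omega^2/5}.$$

*Consequently, for $\sigma\ge1$,*

$$\int_{-1}^1g=\frac{\sqrt{2\pi}}\sigma+O(\sigma^{-2}),\qquad\int_{-1}^1\omega g=O(\sigma^{-3}),\qquad\int_{-1}^1\omega^2|g|=O(\sigma^{-3}).\tag{9}$$

*(c) Let $K_+$ be admissible with $\Delta=\widehat K_+(s)-\widehat K(s)\ge0$. Put $\sigma_+^2=K_+''(s)$ and $w=|s|+h$. Then*

$$\sigma^2\le e^{2w}\sigma_+^2\qquad\text{and}\qquad\sigma_+^2\le e^{2w}(\sigma^2+2\Delta).$$

*Proof.* (a) For real $u$, we have $|\ell'''(u)|\le\ell''(u)$, and hence $\ell''(u+a)\le e^{|a|}\ell''(u)$. Also,

$$|\ell''(u+i\omega)|=\frac1{2(\cosh u+\cos\omega)}\le\frac{\ell''(u)}{\cos^2(\omega/2)}.$$

Integrate these bounds against $\nu$.

(b) We have

$$\mathrm{Re}\,\ell(u+i\omega)-\ell(u)=\tfrac12\log\big(1-4\ell''(u)\sin^2(\omega/2)\big)\le-\tfrac2{\pi^2}\,\omega^2\ell''(u).$$

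Integrating gives the first bound, since $2/\pi^2>1/5$. By (a) and Cauchy's estimate, $|K'''(s+i\omega)|\le C\sigma^2$ for $|\omega|\le1$. So the exponent of $g$ differs from $-\sigma^2\omega^2/2$ by at most $C\sigma^2|\omega|^3$. The second bound follows from $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$. Integration gives (9), where the Gaussian term in the middle integral vanishes by symmetry.

(c) By (4) and (a), $e^{-w}\sigma^2\le2\widehat K(s)\le e^w\sigma^2$. The same holds for $K_+$, and both claims follow. ∎

**Lemma A.2.** *There are constants $C,c,r_0>0$ such that, for every $h$-zero-free pair $A$ and every real $s$, with $\sigma^2=K_A''(s)$,*

$$\sup_a\mathbb P_s(|X-a|\le1)\le\frac C{1+\sigma},\qquad\mathbb P_s\big(|X-K_A'(s)|\le r_0\big)\ge\frac c{1+\sigma}.$$

*Proof.* Under $\mathbb P_s$, the variable $X-K_A'(s)$ has characteristic function $g$ on $(-\pi,\pi)$. Let

$$f_0(y)=\Big(\frac{\sin(y/4)}{y/4}\Big)^4.$$

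Its Fourier transform is supported in $[-1,1]$, and $f_0\ge\frac12$ on $[-1,1]$. So the first probability is at most $2\mathbb E_sf_0(X-a)\le C\int_{-1}^1|g|$, and Lemma A.1(b) gives the upper bound.

Next let $f(y)=(1-y^2/r_1^2)f_0(y)$, where $r_1$ is so large that $\int f>0$. This function is integrable and satisfies $f\le\mathbf 1_{[-r_1,r_1]}$. Its Fourier transform $\mathcal Ff$ is continuous and supported in $[-1,1]$. By Lemma A.1(b),

$$\sigma\,\mathbb E_sf(X-K_A'(s))=\frac\sigma{2\pi}\int\mathcal Ff(\omega)\,e^{-\sigma^2\omega^2/2}\,d\omega+O(1/\sigma).$$

The right side tends to $(2\pi)^{-1/2}\int f>0$ as $\sigma\to\infty$. This proves the lower bound for $\sigma$ above an absolute constant $\sigma_*$. For $\sigma\le\sigma_*$, Chebyshev's inequality proves it with $r_0=\max(r_1,2\sigma_*)$. ∎

### A.2 Deferred Proof for Section 3

**Theorem 3.3 (restated).** *For every $H>0$ there is an integer $N$ such that, for all $0<h\le H$ and all $h$-zero-free pairs with $A\preceq_R B$, we have $A\preceq_\delta B\otimes\mathrm{RR}_{h/2}^{\otimes N}$.*

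*Proof.* The positive constants $c$ and $C$, and all implied constants, depend only on $H$. The integer $n$ will be taken sufficiently large in terms of $H$. Put $I=[-1,h+1]$.

We have $h^2\widehat K_A(hq)=R_q(A)/q$ for $q>0$, and $h^2\widehat K_A(hq)=R_{1-q}(\bar A)/(1-q)$ for $q<1$. So the hypothesis says that

$$\widehat K_A\le\widehat K_B\quad\text{on }\mathbb R.\tag{10}$$

**Smoothing and interpolation.** Let $U$ be the pair on $[-\frac12,\frac12]$ with densities proportional to $e^{hx/2}$ and $e^{-hx/2}$. Its privacy loss is $hx$. Therefore $U$ is $h$-zero-free, is equivalent to its reversal, and satisfies $U\preceq_\delta\mathrm{RR}_{h/2}$. It suffices to prove that $A\preceq_\delta B\otimes U^{\otimes2n}$, and to take $N=2n$.

For $s\in I$, the tilted law of $U$ has density at least $c$ on $[-\frac12,\frac12]$. So it is a mixture that gives weight at least $c$ to the uniform law. Writing $\psi_s$ for its characteristic function, we get

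$$K_U''(s)\ge c,\qquad|\psi_s(\omega)|\le\gamma\quad\text{for }|\omega|\ge1,\tag{11}$$

where $\gamma\in(\frac12,1)$ depends only on $H$. By (4), $\widehat K_U\ge c$ on $I$. Since $K_U(s)/s$ is nondecreasing for $s>0$, it follows that $K_U(s)\ge cs$ for $s\ge h+1$.

For $\theta\in[0,1]$, define the admissible function

$$K_\theta=(1-\theta)K_A+\theta K_B+(1+\theta)nK_U.$$

In the rest of the proof, the subscripts $0$, $1$ and $\theta$ refer to this family. The endpoints $K_0$ and $K_1$ belong to the pairs $A\otimes U^{\otimes n}$ and $B\otimes U^{\otimes2n}$. Put

$$D=K_1-K_0,\qquad d=\widehat D,\qquad\sigma_\theta(s)^2=K_\theta''(s).$$

By (10) and (11),

$$d(s)\ge cn\qquad\text{and}\qquad\sigma_\theta(s)^2\ge cn\qquad\text{for }s\in I.\tag{12}$$

Fix $t\in\mathbb R$. For any pair, with function $K$ and rescaled loss $X$, define the normalized profile $\varphi=e^{-ht}\delta(ht)/h$. For every real $s$,

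$$\varphi=\mathbb E_Q\frac{[e^{h(X-t)}-1]_+}h=e^{K(s)-ts}\,\mathbb E_s\Big[e^{-s(X-t)}\frac{[e^{h(X-t)}-1]_+}h\Big].\tag{13}$$

Let $\varphi_A$, $\varphi_0$ and $\varphi_1$ be its values for $A$ and for the two endpoint pairs. Post-processing gives $\varphi_A\le\varphi_0$. We must show that $\varphi_A\le\varphi_1$. Errors will be measured against

$$\beta_\theta(s)=\frac{e^{K_\theta(s)-ts}}{\sigma_\theta(s)}.$$

**Step 1: an upper bound at large orders.** We claim that for all $\theta\in[0,1]$ and $s\ge h+1$,

$$\varphi_A\le Ce^{-cns}\,\frac{e^{K_\theta(s)-ts}}{1+\sigma_\theta(s)}.\tag{14}$$

For $y\ge0$, we have $e^{-sy}(e^{hy}-1)/h\le ye^{-y}$. Put $\sigma_A^2=K_A''(s)$. Summing the first bound of Lemma A.2 over unit intervals in (13) gives

$$\varphi_A\le\frac{Ce^{K_A(s)-ts}}{1+\sigma_A}.$$

Let $J=K_\theta(s)-K_A(s)$. By (10), $J\ge nK_U(s)\ge cns$. Since $s(s-h)\ge1$ and $s+h\le2s$, Lemma A.1(c) gives

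$$1+\sigma_\theta(s)\le e^{2s}(1+\sigma_A)(1+\sqrt{2J}).$$

So (14) holds with $Ce^{2s}(1+\sqrt{2J})e^{-J}$ in place of $Ce^{-cns}$. For large $n$, this proves the claim.

**Step 2: truncating the inverse transform.** For $\mathrm{Re}\,z>h$, the Laplace transform of $[e^{hy}-1]_+/h$ is $1/(z(z-h))$. Inversion and Fubini's theorem give, for $j\in\{0,1\}$,

$$\varphi_j=\frac1{2\pi i}\int_{\mathrm{Re}\,z=h+1}\frac{M_j(z)e^{-tz}}{z(z-h)}\,dz,$$

where $M_j$ is the entire function that equals $e^{K_j}$ on $S$.

For $s\in I$, let $\Gamma(s)$ be the polygonal path through $s-i$, $h+1-i$, $h+1+i$ and $s+i$. It stays inside $S$, so for every $\theta$ we can define

$$F_\theta(s)=\frac1{2\pi i}\int_{\Gamma(s)}\frac{e^{K_\theta(z)-tz}}{z(z-h)}\,dz.$$

We claim that

$$|\varphi_j-F_j(s)|\le\eta_n\,\beta_j(s)\qquad(j\in\{0,1\},\ s\in I),\tag{15}$$

where $\eta_n$ depends only on $n$ and $H$, and $\eta_n\to0$ as $n\to\infty$.

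The function $M_j$ is bounded on vertical strips. We can therefore move the two tails of the contour to $\mathrm{Re}\,z=s$. With $z=s+i\omega$, this gives

$$\varphi_j-F_j(s)=\frac1{2\pi}\int_{|\omega|\ge1}\frac{M_j(z)e^{-tz}}{z(z-h)}\,d\omega.$$

Fix a smooth function $0\le\chi\le1$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Split the integral using the weights $1-\chi$ and $\chi$. By Lemma A.1(b), the first part has modulus at most $C\beta_j\sigma_je^{-\sigma_j^2/5}$. By (12), this is at most $Ce^{-cn}\beta_j$.

For the second part, let $Y$ be the rescaled loss of $A$ if $j=0$, and of $B$ if $j=1$. That part equals $e^{K_j(s)-ts}\,\mathbb E_s\,\xi(Y-t)$, where

$$\xi(y)=\frac1{2\pi}\int e^{i\omega y}a(\omega)\,d\omega,\qquad a(\omega)=\frac{\chi(\omega)\,\psi_s(\omega)^{(1+j)n}}{z(z-h)}.$$

We have $|\psi_s'|,|\psi_s''|\le1$. Hence, by (11), the function $a$ and its first two derivatives are bounded by $Cn^2\gamma^n/(1+\omega^2)$. Integrating by parts twice gives

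$$|\xi(y)|\le\frac{Cn^2\gamma^n}{1+y^2}.$$

Let $\sigma_Y^2$ be the tilted variance of $Y$, so that $\sigma_j\le\sigma_Y+\sqrt n$. By Lemma A.2,

$$|\mathbb E_s\,\xi(Y-t)|\le\frac{Cn^2\gamma^n}{1+\sigma_Y}\le\frac{Cn^{5/2}\gamma^n}{\sigma_j}.$$

This proves (15).

**Step 3: growth along the interpolation.** Suppose that, for all $\theta$ in some interval, the equation $K_\theta'(s)=t$ has a solution $s_\theta\in I$. This saddle point is unique and depends smoothly on $\theta$. Write $F(\theta)=F_\theta(s_\theta)$ and $\beta(\theta)=\beta_\theta(s_\theta)$, and use dots for derivatives in $\theta$. We claim that

$$\dot F\ge c\,(\beta+|\dot\beta|).\tag{16}$$

Abbreviate $s=s_\theta$, $\sigma=\sigma_\theta(s)$ and $W=\sigma^2+d(s)$. By Lemma A.1(c), $\sigma_0(s)^2+\sigma_1(s)^2\le CW$. Then (4) and Lemma A.1(a) give $|d(z)|\le CW$ for $|z-s|\le2$. By Cauchy's estimates,

$$|d'|,\ |d''|,\ |D'|,\ |D''|\le CW\qquad\text{for }|z-s|\le1.\tag{17}$$

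In particular, $|\dot s_\theta|=|D'(s)|/\sigma^2\le CW/\sigma^2$.

We now differentiate $F$. Differentiating the integrand multiplies it by $D(z)=z(z-h)d(z)$. This removes both poles, so the path can be straightened to the segment from $s-i$ to $s+i$. The motion of the two endpoints is controlled by Lemma A.1(b). Let $g$ be the function of Lemma A.1 for $K_\theta$ at $s$. Since $K_\theta'(s)=t$, we obtain

$$\dot F=\frac{\beta\sigma}{2\pi}\int_{-1}^1d(s+i\omega)\,g(\omega)\,d\omega+O\big(|\dot s_\theta|\,\beta\sigma e^{-\sigma^2/5}\big).$$

By (17), $d(s+i\omega)=d(s)+i\omega d'(s)+O(W\omega^2)$. Inserting (9) gives

$$\dot F=\beta\Big(\frac{d(s)}{\sqrt{2\pi}}+O\Big(\frac{d(s)}\sigma+\frac W{\sigma^2}\Big)\Big).$$

Here $W/\sigma^2=1+d(s)/\sigma^2$. So (12) shows that $\dot F\ge\beta\,d(s)/3$ for large $n$.

Next, using $K_\theta'(s)=t$ again,

$$\frac{\dot\beta}\beta=D(s)-\frac{D''(s)+K_\theta'''(s)\,\dot s_\theta}{2\sigma^2}.$$

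We have $|D(s)|\le Cd(s)$ and $|K_\theta'''(s)|\le\sigma^2$. For large $n$ we also have $d(s)\ge1$ and $\sigma\ge1$, so that $W/\sigma^2\le2d(s)$. Hence $\beta+|\dot\beta|\le C\beta\,d(s)$, and (16) follows.

**Step 4: the comparison.** Reversing both pairs preserves the hypotheses. It replaces each $K_\theta(z)$ by $K_\theta(h-z)$, which exchanges the two ends of $I$. By (2), it turns the desired inequality at $t$ into the one at $-t$. It is therefore enough to treat the following three cases.

*Case 1: $t\ge K_1'(h+1)$.* The function $K_1'$ increases to $R_\infty(B)/h+n$, which may be infinite. Suppose first that $t+r_0+1$ is at least this limit. For $n\ge r_0+1$, we then have $ht\ge R_\infty(B)\ge R_\infty(A)$, and so $\varphi_A=0$.

Otherwise, choose $s>h+1$ with $K_1'(s)=t+r_0+1$. By Lemma A.2, the event $1\le X-t\le2r_0+1$ has tilted probability at least $c/(1+\sigma_1(s))$ for the pair $B\otimes U^{\otimes 2n}$. Since $(e^{hy}-1)/h\ge y$, formula (13) gives

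$$\varphi_1\ge c\,e^{-(2r_0+1)s}\,\frac{e^{K_1(s)-ts}}{1+\sigma_1(s)}.$$

For large $n$, this exceeds the bound (14) with $\theta=1$.

*Case 2: both $s_0$ and $s_1$ exist in $I$.* Each $K_\theta'$ is a convex combination of $K_0'$ and $K_1'$, so $s_\theta\in I$ for every $\theta$. By (16),

$$F(1)-F(0)\ge c\int_0^1(\beta+|\dot\beta|)\,d\theta\ge c\max_\theta\beta(\theta).$$

By (15), $\varphi_1-\varphi_0\ge(c-2\eta_n)\max\beta\ge0$ for large $n$. Hence $\varphi_A\le\varphi_0\le\varphi_1$.

*Case 3: $K_1'(-1)<t<K_1'(h+1)$ and $t>K_0'(h+1)$.* There is a $\theta_*\in(0,1)$ with $s_{\theta_*}=h+1$. As in Case 2, $s_\theta\in I$ for all $\theta\in[\theta_*,1]$.

At $\theta_*$, the path $\Gamma$ is a vertical segment, on which $1/(z(z-h))=1/(h+1)+O(|\omega|)$. By Lemma A.1(b) and (12),

$$F(\theta_*)=\beta(\theta_*)\Big(\frac1{\sqrt{2\pi}\,(h+1)}+O(n^{-1/2})\Big)\ge c\,\beta(\theta_*).$$

Integrating (16) from $\theta_*$ to $1$ gives

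$$F(1)\ge c\,\beta(\theta_*)+c\,|\beta(1)-\beta(\theta_*)|\ge c\max\{\beta(\theta_*),\beta(1)\}.$$

By (15), $\varphi_1\ge\frac c2\,\beta(\theta_*)$ for large $n$. On the other hand, (14) with $\theta=\theta_*$ and $s=h+1$ gives $\varphi_A\le Ce^{-cn}\beta(\theta_*)$. So $\varphi_A\le\varphi_1$ for large $n$.

Every requirement on $n$ depended only on $H$, and $t$ was arbitrary. This proves the theorem with $N=2n$. ∎
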